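# Level compressibility of sparse random matrices with Gaussian weights: an anomalous power law set by the tail of the local density of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse random matrices have long-range eigenvalue correlations, and their extended states show power-law tails in simulations. It has been proposed that these two features are connected. We prove an exact relation between them for Erdős–Rényi graphs with Gaussian weights and fixed mean degree $p>1$, at every non-zero energy of the extended phase. With the thermodynamic limit taken first, the level compressibility of the giant component in a window of width $s$ is $s^{\beta+o(1)}$ as $s\to0$. The local density of states of the limiting tree exceeds $t$ with probability $t^{-1-\beta+o(1)}$, with the same $\beta$. The exponent lies strictly between $0$ and $1/2$ and is determined by a product of $2\times2$ random matrices. For large $p$ we show that the extended phase contains the non-zero bulk energies, and we find the exponentially small difference between $\beta$ and $1/2$. The linear dependence on $s$ given by first-order perturbation theory therefore fails in narrow windows.

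---

The fluctuations of the number of eigenvalues in an interval are a standard probe of the eigenvectors of a disordered system. The ratio $\chi$ of the variance of this number to its mean is one for independent levels, and it vanishes for the Gaussian Orthogonal Ensemble [2]. In a diffusive metal, its dependence on the width of the interval reflects the spatial dimension [3]. At an Anderson critical point it takes an intermediate value, which has been related to the fractal dimensions of the eigenvectors [4,5].

Baron [1] calculated $\chi$ to first order in the non-Gaussianity for several classes of random matrices, including sparse ones. He found a non-zero result, observed power-law tails in the eigenvector components numerically, and suggested that the first signals the second. Cugliandolo, Schehr, Tarzia and Venturelli [6] had found such tails in the local density of states (LDOS) of Gaussian-weighted Erdős–Rényi graphs, and traced them to weakly attached pieces of the graph. Baron and Rogers [7] later obtained an approximate LDOS distribution for other weight laws. These works leave open whether the eigenvalue correlations and the tails are quantitatively related.

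At fixed mean degree, the number variance has been studied by the replica method [8], and central limit theorems are known for smooth linear statistics [9]. Finer rigorous results on counting functions and local statistics are available when the degree diverges [10,11]. None of these gives the power of the window width that governs $\chi$ at fixed degree.

Here we determine that power for Gaussian weights, at all non-zero energies of the extended phase. We prove that it also fixes the tail of the LDOS. Complete proofs are in the Supplemental Material (SM).

*Random matrix ensemble and quantities of interest*—Fix $p>1$. Let $H$ be a real symmetric $N\times N$ matrix with zero diagonal and independent entries above it. Each entry vanishes with probability $1-p/N$, and is otherwise a centred Gaussian of variance $1/p$. In the classification of Ref. [1], this ensemble has $\alpha_4=3/p$ and $\alpha_{\rm het}=\alpha_{\rm cyc}=0$.

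Let $\mathcal G$ be the union of the connected components with more than $\sqrt N$ vertices. With high probability this is the giant component. Let $\mathcal I_N$ and $\mathcal I_N^{\mathcal G}$ count the eigenvalues of $H$ and of $H|_{\mathcal G}$ in $I=[E-s/2,E+s/2]$. Our main object is
$$\chi_{\mathcal G}(E,s)=\lim_{N\to\infty}\frac{\operatorname{Var}\mathcal I_N^{\mathcal G}}{\mathbb E\,\mathcal I_N^{\mathcal G}}.\tag{1}$$

Near a typical vertex, the graph looks like a Galton–Watson tree $\mathsf T$ with Poisson($p$) offspring and Gaussian weights $w$. The root entry of its resolvent $(H_{\mathsf T}-z)^{-1}$ obeys the cavity equation
$$g=-\frac1{z+\Sigma},\qquad \Sigma=\sum_j w_j^2g_j,\tag{2}$$
where the sum is over the children of the root. We define the *extended phase* as
$$\mathcal E=\Big\{E\ne0:\ \limsup_{\eta\downarrow0}\ \mathbb E\,\frac{\operatorname{Im}g(E+i\eta)}{1+|g(E+i\eta)|^2}>0\Big\}.\tag{3}$$
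Up to a Lebesgue null set, this is the set where $\operatorname{Im}g(E+i0)>0$ with positive probability, so it supports the absolutely continuous spectrum. We show that $\mathcal E$ is open, and that $g(z)$ has a limit $g(E)$ in probability as $z\to E\in\mathcal E$. The LDOS is $\rho(E)=\operatorname{Im}g(E)/\pi$.

*The perturbative prediction*—The first-order result of Ref. [1] has the form $\chi\propto\alpha_4F^2/R$, where $F$ and $R$ are integrals over $I$ of functions that are smooth in the bulk. For narrow windows it gives $\chi=O(s/p)$, a power of $s$ that carries no information about any tail.

*Dangling chains and the exponent $\beta$*—Let $q<1$ solve $q=e^{-p(1-q)}$, and put $p_*=pq<1$. The tree $\mathsf T$ is finite with probability $q$. Conditioned on this, it is a Poisson($p_*$) tree, which we call a *bush*. Let $b$ be the self-energy $\Sigma$ of a bush at the real energy $E$, and let $w$ be an independent weight. A chain with a bush at every vertex has independent transfer matrices distributed as
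$$T=\begin{pmatrix}0&-1/w\\ w&(E+b)/w\end{pmatrix}.\tag{4}$$
Set $M_n=T_n\cdots T_1$ and $\Lambda(a)=\lim_n(\mathbb E\|M_n\|^{2a})^{1/n}$. For $E\neq0$, the equation
$$p_*\,\Lambda(\beta)=1\tag{5}$$
has exactly one solution $\beta=\beta(E,p)$ in $(0,1/2)$ (SM Section S4).

*Anomalous compressibility and power-law tails*—Our main result is the following.

**Theorem 1.** *Let $p>1$ and $E\in\mathcal E$. The limit (1) exists for all sufficiently small $s$, and*
$$\chi_{\mathcal G}(E,s)=s^{\beta+o(1)}\quad(s\to0),\qquad \mathbb P\big(\rho(E)>t\big)=t^{-1-\beta+o(1)}\quad(t\to\infty).\tag{6}$$

Eliminating $\beta$ gives
$$\chi_{\mathcal G}(E,s)=s^{o(1)}\,\mathbb E\big[\rho(E);\ \rho(E)>1/s\big].\tag{7}$$
On a logarithmic scale, the compressibility is thus the share of spectral weight on sites whose LDOS exceeds the inverse width of the window.

The heuristic picture is simple. A dangling chain of length $n$ occurs with probability of order $p_*^n$, and a state at its far end escapes at a rate of order $\|M_n\|^{-2}$. A fraction $s^\beta$ of the levels therefore have escape rate below $s$. These levels enter and leave the window independently, and they also produce LDOS peaks higher than $1/s$.

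The main difficulty is to show that the rest of the spectrum contributes no more. This requires control of the energy derivative of $g$, whose recursion is only marginally stable because it conserves probability current. We obtain the required estimate by evaluating the current through an edge from each of its two ends (SM Section S5). The use of convexity there is in the spirit of stability proofs for absolutely continuous spectrum on trees [12].

*Further implications*—The next result shows that the extended phase is not empty, and evaluates $\beta$ in the regime of Ref. [1]. For unweighted Poisson trees of large degree, absolutely continuous spectrum was established in Ref. [13].

**Theorem 2.** *For each $\delta>0$ and all sufficiently large $p$, the set $\mathcal E$ contains $\{0<|E|\le2-\delta\}$. For fixed $E\ne0$, as $p\to\infty$,*
$$\beta=\frac12-\frac{|E|+o(1)}{\sqrt{2\pi}}\,p^{3/2}e^{-p}.\tag{8}$$

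At large but finite degree, $\chi_{\mathcal G}$ therefore vanishes roughly as $\sqrt s$, and not as $s$. The first-order expansion in $1/p$ is not uniform in the width of the window.

The full matrix behaves differently, because of its finite clusters.

**Corollary 3.** *Let $p>1$, $E\in\mathcal E$ and $a<\beta$. Let $\varphi_N=1-\mathbb E\mathcal I_N^{\mathcal G}/\mathbb E\mathcal I_N$ be the fraction of levels in $I$ that lie outside $\mathcal G$. There are $c,C>0$ such that, for all small $s$, we have $c\le\varphi_N\le1-c$ for large $N$, and*
$$\limsup_{N\to\infty}\Big|\frac{\operatorname{Var}\mathcal I_N}{\mathbb E\mathcal I_N}-\varphi_N\Big|\le Cs^{a/2}.$$

So the compressibility of the full matrix does stay strictly between zero and one in narrow windows, but its value there only counts the levels on disconnected clusters.

*Conclusion*—For this ensemble, the connection proposed in Ref. [1] holds as an identity between exponents. The information about the tails is carried by the rate at which the compressibility of the giant component vanishes. Our proofs use Gaussian weights and take $N\to\infty$ before $s\to0$. They determine exponents and not prefactors, and the tail statement concerns the LDOS of the limiting tree. Windows that shrink with $N$, and the heterogeneous and cyclic classes of Ref. [1], are not treated.

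---

# Supplemental Material

## S1. General method

### S1.1 Notation and standard facts

Throughout, $E\ne0$, $\mathbb H$ is the open upper half-plane, $\eta=\operatorname{Im}z$, and $G$ denotes a resolvent. We often use the Ward identity $\eta\sum_v|G_{xv}|^2=\operatorname{Im}G_{xx}$. Unless stated otherwise, constants $c,C$ may depend on $p$, $E$ and fixed exponents, but not on $z,N,s,t$.

Put
$$Q(g)=\frac{1+|g|^2}{\operatorname{Im}g}=\frac1{\operatorname{Im}g}+\frac1{\operatorname{Im}(-1/g)},\qquad d(g,h)=\frac{|g-h|}{\sqrt{(1+|g|^2)(1+|h|^2)}}.$$
Both are invariant under $g\mapsto-1/g$, and $1/Q$ is 1-Lipschitz for the chordal distance $d$. If $M\in SL_2(\mathbb R)$ acts as a Möbius map, then
$$Q(Mg)=|M(g,1)^\top|^2/\operatorname{Im}g.\tag{S1}$$
The matrix (4) acts by $Tg=-1/(E+b+w^2g)$.

A *branch* is an edge at the root $o$ together with the subtree below it. The branches form a Poisson process whose intensity $\Pi$ has mass $p$. For branch $j$, put $A_j=w_j^2g_j$ and $y_j=\operatorname{Im}A_j$. Let $D$ be the number of branches, $K$ the number of infinite ones, and $\mathbf 1_\infty$ the indicator that the tree is infinite. We set
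$$\Xi=1+D+p\sum_jw_j^2,\qquad Y=\sum_{j\text{ infinite}}y_j,\qquad y_0=\eta+\sum_{j\text{ finite}}y_j,$$
so that $\operatorname{Im}g=|g|^2(y_0+Y)$.

We use four standard facts.

1. **Mecke's formula.** The expectation of a sum over branches is obtained by adding one independent branch and integrating it against $\Pi$.
2. **Small components** [14]. The size of a bush has an exponential tail. Uniformly in $N$, the component of a given vertex has size in $[k,\sqrt N]$ with probability at most $Ce^{-ck}$.
3. **Local convergence** [15]. The operator $H_{\mathsf T}$ is almost surely essentially self-adjoint. Weighted balls of fixed radius around finitely many given vertices converge in total variation to those of independent copies of $\mathsf T$. For fixed $z\in\mathbb H$, the entries $G_{jj}(z)$ converge in law to the root values $g(z)$, jointly with these balls.
4. **Mass transport** [16]. For any isomorphism-invariant rule sending non-negative mass between vertices of $\mathsf T$, the root sends and receives the same amount on average.

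In an infinite tree, the finite subtrees that contain a given vertex and hang from a single edge are nested. At most $L$ of them have size at most $L$. Hence, for any function $\phi_x\ge0$ of the tree seen from $x$, Fact 4 gives
$$\mathbb E\Big[\mathbf 1_\infty\sum_{\mathsf S:\,|\mathsf S|\le L}\ \sum_{x\in\mathsf S}\phi_x\Big]\le L\,\mathbb E[\mathbf 1_\infty\phi_o],\tag{S2}$$
where $\mathsf S$ runs over the subtrees of the branches at the root.

### S1.2 Averaging over the weights at a vertex

The following is a version of Wegner's spectral averaging [17], in which the length of a row replaces the diagonal entry.

**Lemma 4.** *Let $w\in\mathbb R^D$ be a vector of independent weights, and let $B$ be a fixed complex symmetric matrix with $\operatorname{Im}B\ge0$. For $z\in\overline{\mathbb H}\setminus\{0\}$, put $g=-1/(z+w^\top Bw)$. Suppose that $0\le\Phi(\sqrt\theta\,w)\le\Phi^*(w)$ for all $\theta\in[1/3,3]$. Then, for $0<r<1$ and an absolute constant $C$,*
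$$\mathbb E\big[(|z|\operatorname{Im}g+|zg|^r)\,\Phi\big]\le\frac C{1-r}\,\mathbb E[\Xi\,\Phi^*].$$

*Proof.* The case $D=0$ is trivial. Otherwise, condition on the direction of $w$, so that $w^\top Bw=v\zeta$ with $v=|w|^2$ and $\zeta$ fixed. The density $f\propto v^{D/2-1}e^{-pv/2}$ of $v$ satisfies $v|f'|\le\Xi f$.

Where $|z+v\zeta|\ge|z|/2$ we have $|zg|\le2$, and there is nothing to prove. The remaining $v>0$, if any, form an interval inside $[v_0,3v_0]$, where $v_0=|z|/(2|\zeta|)$. Along it, $z+v\zeta$ traverses a full chord of the disc of radius $|z|/2$, and this chord lies in $\overline{\mathbb H}$.

Let $x$ be arclength from the midpoint of the chord, and $\ell$ the distance of the chord from $0$. Then $|g|^{-2}=\ell^2+x^2$, and the even part of $\operatorname{Im}g$ is at most $\ell/(\ell^2+x^2)$. So the integral of $|z|\operatorname{Im}g+|zg|^r$ over these $v$ is at most $Cv_0/(1-r)$. Finally, on $[v_0,3v_0]$,
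$$v_0\sup f\le\int(f+v|f'|)\le2\int\Xi f,\qquad \sup\Phi\le\inf\Phi^*.\qquad\square$$

In particular, for $z$ near $E$ and $r<1$,
$$\mathbb E\operatorname{Im}g+\mathbb E|g|^r\le C,\tag{S3}$$
and likewise for $G_{11}$. By Mecke's formula, $\mathbb E[\Xi^m(1+|\Sigma|)^r]\le C$ for every $m$.

Now fix a graph with $n$ vertices and $n'$ edges, with random weights. Let $\mathcal N$ count its eigenvalues in an interval $I'$ near $E$. By Lemma 4, the spectral measure $\mu_x$ of a vertex gives $I'$ mean mass at most $C(1+\deg x)|I'|$, conditionally on the minor without $x$. We have $\mathcal N=\sum_x\mu_x(I')$, and by interlacing each minor has at least $\mathcal N-1$ eigenvalues in $I'$. As in Ref. [18], it follows that
$$\mathbb E\mathcal N\le C(n+n')|I'|,\qquad \mathbb E\,\mathcal N(\mathcal N-1)\le C(n+n')^2|I'|^2.\tag{S4}$$

## S2. Green's functions at real energies

Let $\nu$ be a law on pairs $(g,\tilde g)\in\overline{\mathbb H}^2$. Let $\mathcal C_{z,\tilde z}\nu$ be the law obtained by applying (2) to both coordinates, at $z$ and $\tilde z$ respectively. The same Poisson($p$) number of independent $\nu$-samples and the same weights are used in both.

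**Lemma 5.** *Suppose that $\mathcal C_{E,E}\nu=\nu$ and that neither marginal of $\nu$ is supported on $\mathbb R$. Then $g=\tilde g$ almost surely.*

*Proof.* A value is real exactly when those of all its children are real. The probabilities that $g$ is real, that $\tilde g$ is real, and that both are real therefore solve $x=e^{-p(1-x)}$. All three equal $q$, so the three events coincide almost surely. The probability that the pair is real and unequal is at most $pq$ times itself, and so vanishes.

Take independent pairs $(g,\tilde g)$ and $(h,\tilde h)$ with law $\nu$, and a weight $w$. Put
$$R=\frac{w^2|g-\tilde g|\sqrt{\operatorname{Im}h\operatorname{Im}\tilde h}}{|1-w^2gh|\,|1-w^2\tilde g\tilde h|}.$$
Joining the two roots gives them the values $G_1=g/(1-w^2gh)$ and $G_2=h/(1-w^2gh)$. Direct calculation shows that
$$\operatorname{Im}G_1\ge\frac{w^2|g|^2\operatorname{Im}h}{|1-w^2gh|^2},\qquad \operatorname{Im}G_2\ge\frac{\operatorname{Im}h}{|1-w^2gh|^2}.$$
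Thus $R\le|w|(\operatorname{Im}G_1\operatorname{Im}\tilde G_2)^{1/2}+|w|(\operatorname{Im}\tilde G_1\operatorname{Im}G_2)^{1/2}$, and Lemma 4 gives $\mathbb ER<\infty$.

Write $\Delta_j=A_j-\tilde A_j$. Expanding $(h,\tilde h)$ by (2), and using Mecke's formula and Cauchy–Schwarz, we obtain
$$p\,\mathbb ER=\mathbb E\Big[|g\tilde g|\sum_j|\Delta_j|\Big(\sum_{l\ne j}y_l\sum_{l\ne j}\tilde y_l\Big)^{1/2}\Big]\ge\mathbb E\Big[|g\tilde g|\sum_l\sqrt{y_l\tilde y_l}\sum_{j\ne l}|\Delta_j|\Big].$$
Expanding the other pair instead, with $g-\tilde g=g\tilde g\sum_j\Delta_j$, gives
$$p\,\mathbb ER=\mathbb E\Big[|g\tilde g|\sum_l\sqrt{y_l\tilde y_l}\,\Big|\sum_{j\ne l}\Delta_j\Big|\Big].$$
The triangle inequality for $\sum_{j\neq l}\Delta_j$ is therefore an equality whenever branch $l$ is non-real.

Suppose that $\nu(g\ne\tilde g)>0$. Roots with three branches show that two independent non-zero differences have the same argument. So $\arg(g-\tilde g)$ is constant on $\{g\ne\tilde g\}$. At a root with a single branch and $\Delta_1\ne0$, this forces $g\tilde g>0$. But both $g$ and $\tilde g$ then lie in $\mathbb H$, and such a product is never positive. $\square$

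Let $W$ be the Wasserstein-1 distance associated with $d$. Lemma 5 has the following stable form.

**(∗)** *Given $\kappa,\delta>0$, there is $\delta'>0$ with this property. Suppose that $|z-E|$, $|\tilde z-E|$ and $W(\nu,\mathcal C_{z,\tilde z}\nu)$ are at most $\delta'$, and that both marginals give $1/Q$ a mean of at least $\kappa$. Then $\nu(d(g,\tilde g))\le\delta$.*

Indeed, the laws $\mathcal C_{z,\tilde z}\nu$ are tight by Lemma 4. A sequence of counterexamples would have a weak limit point on $\overline{\mathbb H}^2$. Since $E+\Sigma\ne0$ almost surely, this limit would be a fixed point of $\mathcal C_{E,E}$, contradicting Lemma 5.

**Proposition 6.** *Let $E\in\mathcal E$ and $\eta_N=N^{-2/3}$.*

*(a) As $z\to E$ in $\mathbb H$, $g(z)$ converges in probability to a finite limit $g(E)$. Almost surely, $g(E)\in\mathbb H$ exactly when $\mathsf T$ is infinite. The set $\mathcal E$ is open.*

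*(b) $\displaystyle\lim_{\eta\downarrow0}\limsup_{N\to\infty}\mathbb E\,d\big(G_{11}(E+i\eta_N),G_{11}(E+i\eta)\big)=0$.*

*Proof.* (a) The function $\mathbb E[1/Q(g(z))]$ is continuous on $\mathbb H$, so its limit points at $E$ form an interval. The law of $(g(z),g(\tilde z))$ is fixed by $\mathcal C_{z,\tilde z}$. By (∗), the interval contains at most one positive number, and by (3) it contains one. Hence the function tends to some $\kappa>0$, which also shows that $\mathcal E$ is open.

By (∗) and (S3), $g(z)$ converges in probability to a finite limit. As in Lemma 5, the limit is real with probability $q$. It is real on finite trees, so it is non-real on infinite ones.

(b) Take $z,\tilde z$ near $E$ with imaginary parts at least $\eta_N$, and abbreviate $\mathcal C=\mathcal C_{z,\tilde z}$. Let $\nu_N$ be the empirical law of the pairs $(G_{jj}(z),G_{jj}(\tilde z))$. Let $G'$ and $\nu_N'$ refer to the minor without vertex 1. The Schur and Ward identities give
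$$\sum_{j\ne1}|G_{jj}-G'_{jj}|=\sum_{j\ne1}|G_{1j}|^2/|G_{11}|\le1/\eta_N.$$
For a $d$-Lipschitz function $\phi$, put $X=\nu_N(\phi)-\mathcal C\nu_N(\phi)$. Replacing $\nu_N$ by $\nu_N'$ changes each term by $O(1/(N\eta_N))$. By exchangeability,
$$\mathbb EX^2=\mathbb E\big[X\big(\phi(G_{11}(z),G_{11}(\tilde z))-\mathcal C\nu_N(\phi)\big)\big].$$
In $-1/G_{11}=z+\sum_{j,k}H_{1j}G'_{jk}H_{k1}$, the terms with $j\ne k$ have total mean modulus $O((N\eta_N)^{-1/2})$, by Ward and (S3). Without them, the conditional law of the pair given the minor is within $O(1/N)$ of $\mathcal C\nu'_N$ in total variation. Hence $\mathbb EX^2=O(N^{-1/6})$. Using a finite net of test functions,
$$\mathbb P\big(W(\nu_N,\mathcal C\nu_N)>\delta'\big)=O(N^{-1/6})\quad\text{for fixed }\delta'>0.\tag{S5}$$

Fix $\delta<\kappa/4$, and take $\delta'$ from (∗) for the pair $(\kappa/4,\delta)$. Fix a small $\eta<\delta'$. By (a) and Fact 3, the empirical mean of $1/Q(G_{jj}(E+i\eta))$ exceeds $3\kappa/4$ with high probability. Descend from $\eta$ to $\eta_N$ in $O(\log N)$ steps of ratio at most two. By (S5), with high probability the pair law for $\eta$ and each of these heights satisfies $W(\nu_N,\mathcal C\nu_N)\le\delta'$.

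Suppose that the empirical mean of $1/Q$ is at least $\kappa/2$ at one height. Harnack's inequality for $\operatorname{Im}G_{jj}$ and $\operatorname{Im}(-1/G_{jj})$ shows that it is at least $\kappa/4$ at the next. By (∗), the values at that height are within mean distance $\delta$ of those at height $\eta$. So the mean is again at least $\kappa/2$. Induction down to $\eta_N$ and exchangeability prove (b). $\square$

From now until the end of Section S7, we assume $E\in\mathcal E$, except in Sections S4.1 and S4.2, where $E\neq0$ suffices.

## S3. Number variance in the thermodynamic limit

Join two independent trees $\mathsf T,\mathsf T'$, with root values $g,h$, by an edge of weight $w$. Define an analytic function on $\mathbb H$ by
$$\mathcal L(z)=\begin{cases}\log(1-w^2gh)&\text{if both trees are infinite},\\ \log(1-w^2gh)+\operatorname{tr}\log(H_{\mathsf S}-z)&\text{if exactly one of them, }\mathsf S\text{, is finite},\\ 0&\text{otherwise.}\end{cases}$$
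The logarithms are principal, which is legitimate because $gh\notin(0,\infty)$. Write $I=[E_1,E_2]$, with $s$ small enough that $I\subset\mathcal E$. By Proposition 6(a), we may define
$$\xi=-\tfrac1\pi\operatorname{Im}\big[\mathcal L(E_2)-\mathcal L(E_1)\big]$$
as a limit in probability.

**Proposition 7.** *For small $s$, the sequence $N^{-1}\mathbb E\mathcal I_N^{\mathcal G}$ converges to a number in $[cs,Cs]$, and $N^{-1}\operatorname{Var}\mathcal I_N^{\mathcal G}$ converges to a number $V\le\frac p2\mathbb E\xi^2$.*

*Proof.* By Facts 2 and 3, the mean eigenvalue measure of $\mathcal G$, divided by $N$, converges weakly to the measure with Stieltjes transform $\mathbb E[\mathbf 1_\infty g(z)]$. Near $E$, the imaginary part of this transform lies between positive constants, by (S3) and Proposition 6(a). This proves the first claim.

Let $f_N=\frac1\pi\int_I\operatorname{Im}\operatorname{tr}(H|_{\mathcal G}-\lambda-i\eta_N)^{-1}d\lambda$. An eigenvalue at distance $x$ from $\{E_1,E_2\}$ contributes at most $C\min(1,\eta_N/x)$ to $|f_N-\mathcal I_N^{\mathcal G}|$. A dyadic decomposition and (S4) give
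$$\|f_N-\mathcal I_N^{\mathcal G}\|_2\le CN\eta_N\log N=o(\sqrt N).$$
We may therefore work with $f_N$.

Let $\Delta_N$ be the change in $f_N$ when $H_{12}$ goes from $0$ to an independent weight $w$. This change multiplies $\det(H-z)$ by $(1+wG_{12})^2-w^2G_{11}G_{22}$. By interlacing, $\operatorname{Im}\operatorname{tr}\log(H-z)$ changes by less than $\pi$, and hence by the principal argument of this factor. If the edge attaches a small component to $\mathcal G$, the levels of that component must also be added.

At height $\eta_N$ we have $G_{12}\to0$ in probability, by Ward and (S3). Also, $|\Delta_N|$ is at most $2$ plus the sizes of any small components containing $1$ or $2$. By Facts 2 and 3 and Proposition 6, it follows that:

**(∗∗)** *To any accuracy in $L^2$, both $\xi$ and $\Delta_N$ (for large $N$) are approximated by the same bounded function of $w$ and of two weighted balls of fixed radius.*

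Let $H^\theta$ be obtained by resampling each entry of $H$ with probability $\theta$, and let $\Delta_N^\theta$ be its increment for the same $w$. In the Hoeffding decomposition [19], $\mathbb E f_N(H)f_N(H^\theta)$ weights the components of order $k$ by $(1-\theta)^k$. Differentiating in $\theta$ and integrating back gives
$$\operatorname{Var}f_N=\binom N2\int_0^1\Big(\frac pN\,\mathbb E[\Delta_N\Delta_N^\theta]+O(N^{-2})\Big)d\theta.$$
The integrand is the mean covariance with respect to a shared entry $H_{12}$. The joint law of the balls in $H$ and $H^\theta$ converges in total variation. So (∗∗) gives the existence of $V$, and Cauchy–Schwarz gives the bound. $\square$

## S4. Dangling chains

### S4.1 The exponent

A *step* consists of a weight $w$ and a bush. Call it *$L$-bounded* if $1/L\le|w|\le L$, $|b|\le L$, and the bush has at most $L$ vertices. For such steps, $\|T\|=\|T^{-1}\|$ is bounded.

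**Lemma 8.** *There are $L_0$ and $c>0$ such that, for every non-zero $v\in\mathbb R^2$, the law of the line through $M_3v$, restricted to three $L_0$-bounded steps, is at least $c$ times the uniform law.*

*Proof.* Represent lines by $g\in\mathbb R\cup\{\infty\}$, with uniform law proportional to $dg/(1+g^2)$. A bush that is a path with two edges has $b=-Ew_1^2/(E^2-w_2^2)$. Such bushes give $b$ a density that is bounded below on each bounded interval. We use only these bushes, and weights $w\in[1,2]$.

From any $g$, one step reaches $\{|g|\le1\}$ with probability at least $c$. From there, one step gives $E+b+w^2g$ a density bounded below on $[-8,8]$, so the new law dominates a multiple of the uniform law on $\{|g|\ge1/8\}$. Using the first move twice and then the second proves the claim on that set.

To cover $\{|g|\le1\}$, use each move once and then a step with $|E+b|\le1/2$. This last step has bounded distortion and maps $\{|g|\ge1/8\}$ onto a set containing $\{|g|\le1\}$. $\square$

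The numbers $m_n=\mathbb E\|M_n\|^{2a}$ are finite for $a<1/2$, by (S3). They are submultiplicative, so $\Lambda$ exists and $1\le\Lambda^n\le m_n$. Lemma 8 gives
$$\mathbb E|M_{n+3}v|^{2a}\ge c\,m_n\quad\text{for unit }v,\tag{S6}$$
with $c$ independent of $a\in[0,1/2)$. Iterating this yields $\Lambda^4\ge cm_1\ge c\,\mathbb E|w|^{-2a}$, which diverges as $a\uparrow1/2$. Moreover, $\log\Lambda$ is convex and tends to $0$ at $a=0$. Hence (5) has a unique root $\beta\in(0,1/2)$, with $p_*\Lambda<1$ below it and $p_*\Lambda>1$ above it.

### S4.2 Resonant traps

Let $\mathsf S$ be a finite tree with root value $h$, and let $P$ project on its root $o$. For $\gamma\in\mathbb H$ and real $\lambda$ outside the spectrum of $H_{\mathsf S}$, define
$$\tau(\lambda,\gamma)=\operatorname{Im}\operatorname{tr}(H_{\mathsf S}-\gamma P-\lambda)^{-1}=\frac{\operatorname{Im}\gamma\,\|(H_{\mathsf S}-\lambda)^{-1}e_o\|^2}{|1-\gamma h(\lambda)|^2}.$$
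Since $|1-\gamma h|^2\le(1+|\gamma|^2)(1+h^2)$, we have
$$\tau(\lambda,\gamma)\ge\tau(\lambda,i)/Q(\gamma).\tag{S7}$$

**Lemma 9.** *Let $\beta<a<1/2$. There are $c,C$ such that, for $t\ge2$, a bush satisfies $\tau(E,i)\ge t$ and $|\mathsf S|\le C\log t$ with probability at least $ct^{-1-a}/\log t$.*

We call such a bush a *$t$-trap*.

*Proof.* We have $p_*^nm_n\to\infty$. By the proof of (S6) and monotone convergence, there are $\ell$ and $L$ such that, for all unit $v$,
$$p_*^\ell\,\mathbb E\big[|M_\ell v|^{2a};\ \text{all steps }L\text{-bounded}\big]\ge1.$$
Thus $p_*^{k\ell}\|M_{k\ell}\|^{2a}\mathbf 1(\text{all steps }L\text{-bounded})$ is a submartingale started at $1$. Stop it when $\|M_{k\ell}\|^2$ first exceeds $C_1t$, or at $k_0=\lceil C\log t\rceil$. Paths that have not crossed contribute at most $p_*^{k_0\ell}(C_1t)^a\le1/2$, and the overshoot is by a bounded factor. Therefore
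$$\sum_{n\le\ell k_0}p_*^n\,\mathbb P\big(C_1t\le\|M_n\|^2\le Ct,\ \text{all steps }L\text{-bounded}\big)\ge ct^{-a}.\tag{S8}$$

Consider a path $x_0,\dots,x_n$ from a leaf to the root of a bush, and put $v_j=M_j(-1/E,1)^\top$. Define $\phi(x_j)$ to be the first coordinate of $v_j$, and extend $\phi$ into the side bushes by solving the eigenvalue equation there. By (4), $(H_{\mathsf S}-E)\phi$ is supported at the root, where it equals the second coordinate of $v_n$. Consequently
$$\tau(E,i)=\|\phi\|^2/|v_n|^2\ge E^{-2}/|v_n|^2.$$

Take the first three steps as in Lemma 8, followed by a product $M$ as in (S8). With probability at least $c/t$, the line through $v_3$ is within an angle $\|M\|^{-2}$ of the line most contracted by $M$. Then $|Mv_3|^2\le C\|M\|^{-2}$, with $C$ independent of $C_1$. So $\tau(E,i)\ge t$ if $C_1$ is large.

By Mecke's formula, the mean number of leaves at depth $n$ whose steps lie in a given set is $e^{-p_*}p_*^n$ times the probability of that set. The leaves just constructed therefore have mean number at least $ct^{-1-a}$. Each lies in a tree with at most $C\log t$ vertices, and dividing by this number proves the lemma. $\square$

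### S4.3 Negative moments

**Lemma 10.** *Let $0<a<\beta$, $0<r<1$ and $m\ge0$. For $z\in\mathbb H$ near $E$,*
$$\mathbb E\big[\mathbf 1_\infty\Xi^m(1+|\Sigma|)^rY^{-a}\big]\le C,\tag{S9}$$
$$\mathbb E\big[\mathbf 1_\infty(\operatorname{Im}g)^{1+a}\big]\le C,\qquad \eta^2\,\mathbb E\big[\mathbf 1_\infty|g|^2\big]\le C\eta^{1+a}.\tag{S10}$$

*Proof.* Put $F(g)=\sum_{n\ge0}p_*^n\,\mathbb E\,Q(M_ng)^a$ and $C_0=\sum_np_*^nm_n<\infty$. By (S1),
$$Q^a\le F\le C_0Q^a,\qquad p_*\mathbb EF(Tg)=F(g)-Q(g)^a\le(1-1/C_0)F(g).$$
Because $2a<1$, (S1) also gives, for $\zeta\in\mathbb H$ and $\delta\in\overline{\mathbb H}$,
$$F\big(-1/(\zeta+\delta)\big)\le F(-1/\zeta)+C_0|\delta|^{2a}(\operatorname{Im}\zeta)^{-a}.\tag{S11}$$
The quantity $\mathcal M=\mathbb E[\mathbf 1_\infty F(g(z))]$ is finite for $\eta>0$. We bound it by splitting according to $K$.

*One infinite branch.* Here $g=-1/(z+b(z)+w^2g_1)$, where $b(z)$ is the self-energy of an independent bush. Mecke's formula supplies the factor $pe^{-p(1-q)}=p_*$. Apply (S11) with $\delta=z-E+b(z)-b(E)$. By almost sure convergence and (S3), $\mathbb E|\delta|^{2a}\to0$ as $z\to E$. This case thus contributes at most $(1-1/C_0+o(1))\mathcal M$.

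*At least two infinite branches.* For every infinite branch $j$,
$$F(g)\le C\big(1+|\Sigma-A_j|^{2a}\big)\big(|w_j|^{2a}+|w_j|^{-2a}\big)F(g_j).$$
If some infinite branch has $Q(g_j)\le t_0$, we use that branch, and the contribution is at most $Ct_0^a$. Otherwise, besides any chosen $j$, there is another infinite branch with $Q>t_0$. Mecke's formula and Hölder's inequality then bound the contribution by
$$C\,\mathbb P\big(\mathsf T\text{ infinite},\ Q(g)>t_0\big)^{c}\,\mathcal M.$$
By Proposition 6(a), the coefficient of $\mathcal M$ is arbitrarily small when $t_0$ is large and $z$ is near $E$.

The two cases together give $\mathcal M\le C$. Since $Y^{-a}\le\sum_{j\text{ infinite}}y_j^{-a}$, Mecke's formula gives $\mathbb E[\mathbf 1_\infty\Xi^mY^{-a}]\le C$. Lemma 4 then gives
$$\mathbb E\big[\mathbf 1_\infty(\operatorname{Im}g+|g|^r)Y^{-a}\big]\le C.$$
This implies (S10), because $\operatorname{Im}g\le1/Y$ and $|g|^2\le\eta^{a-1}Y^{-a}\operatorname{Im}g$.

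Finally, $\operatorname{Im}g\ge Y$ when $|g|\ge1$, so $\mathbb E[\mathbf 1_\infty(1+|g|^r)(\operatorname{Im}g)^{-a}]\le C$. Together with $(1+|\Sigma|)^r\le1+\sum_j|A_j|^r$ and Mecke's formula, this proves (S9). $\square$

## S5. Upper bound on the number variance

Fix $0<a<\beta$, take $z\in\mathbb H$ near $E$, and put
$$\Omega=\eta^{1+a}\log^2(1/\eta).$$
We shall prove that $\eta^2\,\mathbb E|\mathcal L'(z)|^2\le C\Omega$.

Let $u=\eta\,g'(z)/\operatorname{Im}g$. The Ward identity gives $|u|\le1$. Differentiating (2), we find
$$u=\frac{g^2}{|g|^2}\,\frac{\eta+\sum_jy_ju_j}{y_0+Y}.\tag{S12}$$
Let $u^\infty$ be the part of the right side that comes from infinite branches. Then $|u-u^\infty|\le\varepsilon$, where $\varepsilon=y_0/(y_0+Y)$.

Call a branch *good* if it is infinite, $|A|\le1$ and $y\ge c_0$. By Proposition 6(a), we can fix $c_0>0$ so that $\Pi(\text{good})\ge c_0$ at $E$ and at all nearby $z$.

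### S5.1 Removing large branches

For a function $\phi\ge0$ of a rooted tree and $\sigma\in\{0,a\}$, set
$$[\phi]_\sigma=\int\phi\,y^{1+\sigma}\mathbf 1(|A|\le1)\,d\Pi\ \asymp\ \mathbb E\Big[\phi\,\frac{(\operatorname{Im}g)^{1+\sigma}}{(1+|g|)^{3/2+\sigma}}\Big].\tag{S13}$$
In the integral, $\phi$ is evaluated on the subtree of the branch. The comparison follows by integrating over $w$. It remains true with any other constant in place of the cutoff $1$.

Put $A_*=4(|E|+2)$. Branch $j$ *dominates* if $|A_j|>A_*$ and $|A_j|>4|\Sigma-A_j|$. In that case $|g|\le2/|A_j|<1$. For $z'=z$ or $z'=z+i$, define
$$\Gamma_j=\begin{cases}(1+|\Sigma-A_j|)/|A_j|^2&\text{if }j\text{ dominates},\\ \operatorname{Im}\big[-1/(z'+\Sigma)\big]&\text{otherwise.}\end{cases}$$

**Lemma 11.** *For each $m\ge0$ and either choice of $z'$,*
$$\mathbb E\sum_j\Xi^m\Gamma_jy_j\phi_j\le C[\phi]_0,\qquad \mathbb E\Big[\mathbf 1_\infty Y^{-a}\sum_{j\text{ finite}}\Xi^m\Gamma_jy_j^{1+a}\Big]\le C[1-\mathbf 1_\infty]_a.$$

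*Proof.* We treat both bounds together, with $\sigma=0$ and $\sigma=a$ respectively. By Mecke's formula, $j$ is an added branch, independent of the others. Fix $r\in(1/2+a,1)$. The moments of the other branches are controlled by (S3) or (S9).

On $\{|A_j|\le A_*\}$, apply Lemma 4 to all weights at the root. This removes $\Gamma_j$, at the price of a factor $C\Xi$ and the larger cutoff $3A_*$. The required bound follows from (S13).

On $\{|A_j|>A_*\}$, condition on branch $j$. If $j$ does not dominate, apply Lemma 4 to the other weights, with $z'+A_j$ in place of $z$. This replaces $\Gamma_j$ by
$$C\,\Xi\,|A_j|^{-1}\,\mathbf 1\big(|\Sigma-A_j|\ge|A_j|/12\big).$$
Both this expression and the value of $\Gamma_j$ for a dominating branch are at most $C\Xi(1+|\Sigma-A_j|)^r|A_j|^{-1-r}$. After averaging over the other branches, it remains to integrate over $w_j$. Since $r>1/2+\sigma$,
$$\mathbb E\big[|w|^{2+2\sigma}(1+w^2)^{m+1}(w^2|g_j|)^{-1-r};\ w^2|g_j|>A_*\big]\le C(1+|g_j|)^{-3/2-\sigma}.$$
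Now (S13) finishes the proof. $\square$

### S5.2 The source term

**Lemma 12.** $\ [\mathbf 1_\infty\varepsilon^2]_0+\mathbb E\big[\mathbf 1_\infty\Xi\,|g|^2y_0^2;\ |g|>1\big]\le C\Omega.$

*Proof.* We first bound both terms by a multiple of
$$Z=\mathbb E\Big[\mathbf 1_\infty\frac{\Xi^2y_0\varepsilon}{1+|\Sigma|^2}\Big].$$
We use the second form in (S13), and the identities $\varepsilon^2\operatorname{Im}g=|g|^2y_0\varepsilon$ and $|g|^2y_0^2=y_0\varepsilon\operatorname{Im}g$. On $\{|g|\le1\}$, it suffices to note that $|g|^2\le C/(1+|\Sigma|^2)$. On $\{|g|>1\}$, both integrands are at most
$$\Xi\,(\operatorname{Im}g+|g|^{1/2})\,y_0\varepsilon\,\mathbf 1(|\Sigma|\le|z|+1).$$
Rescaling the weights as in Lemma 4 changes $y_0$, $\varepsilon$, $\Xi$ and $|\Sigma|$ by bounded factors. That lemma therefore gives the bound $CZ$.

Next,
$$y_0\varepsilon\le y_0^{1+a}Y^{-a}\le\Xi\,Y^{-a}\Big(\eta^{1+a}+\sum_{j\text{ finite}}y_j^{1+a}\Big).$$
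With $z'=z+i$, we have $(1+|\Sigma|^2)^{-1}\le C\Gamma_j$ for every $j$. So (S9) and Lemma 11 give $Z\le C\eta^{1+a}+C[1-\mathbf 1_\infty]_a$.

To estimate the last term, consider a root with exactly two branches. One is good, and the other is a finite tree $\mathsf S$ whose value $A$ satisfies $|A|\le1$. Then $|g|\ge c$. Write $y=\operatorname{Im}A$. The Ward identities in the two branches give
$$|g|^2y=\eta\sum_{x\in\mathsf S}|G_{ox}|^2,\qquad \operatorname{Im}G_{xx}\ge c_0|G_{ox}|^2\quad(x\in\mathsf S).$$
Hence $y^{1+a}\le C\eta^{1+a}|\mathsf S|\sum_{x\in\mathsf S}(\operatorname{Im}G_{xx})^{1+a}$. By (S2), (S10) and Fact 2,
$$[1-\mathbf 1_\infty]_a\le CL^2\eta^{1+a}+Ce^{-cL}.$$
Take $L=C\log(1/\eta)$. $\square$

### S5.3 The current through an edge

**Proposition 13.** $\ U:=[\mathbf 1_\infty|u|^2]_0\le C\Omega.$

*Proof.* For the joined trees of Section S3, the current through the new edge is
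$$J=\frac{w^2\operatorname{Im}g\operatorname{Im}h}{|1-w^2gh|^2}\le1.$$
For a function $\phi$ of $\mathsf T$, put $\|\phi\|_J^2=p\,\mathbb E[J|\phi|^2;\ \text{both trees infinite}]$. In this proof, all sums run over infinite branches, and $Y_j=Y-y_j$.

Regard $\mathsf T$ as a branch $j$ at the root of $\mathsf T'$. Mecke's formula gives
$$\|\phi\|_J^2=\mathbb E\Big[\mathbf 1_{K\ge2}|g|^2\sum_jy_j(y_0+Y_j)|\phi_j|^2\Big]\le C[\mathbf 1_\infty|\phi|^2]_0.\tag{S14}$$
The inequality is Lemma 11 with $z'=z$, since $|g|^2(y_0+Y_j)\le4\Gamma_j$.

Now regard $\mathsf T'$ as a branch $l$ at the root of $\mathsf T$. This gives
$$\|u^\infty\|_J^2=\mathbb E\Big[\mathbf 1_{K\ge2}|g|^2\sum_l\frac{y_l}{y_0+Y_l}\Big|\sum_{j\ne l}y_ju_j\Big|^2\Big].$$
Drop $y_0$ from the denominator and use Lagrange's identity,
$$\Big|\sum_{j\ne l}y_ju_j\Big|^2=Y_l\sum_{j\ne l}y_j|u_j|^2-\sum_{j<k;\ j,k\ne l}y_jy_k|u_j-u_k|^2.$$
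Comparison with the equality in (S14) yields $\|u^\infty\|_J^2\le\|u\|_J^2-\mathcal D$, where
$$\mathcal D=\mathbb E\Big[\mathbf 1_{K\ge3}|g|^2\sum_l\frac{y_l}{Y_l}\sum_{j<k;\ j,k\ne l}y_jy_k|u_j-u_k|^2\Big].$$
By the triangle inequality, (S14) and Lemma 12,
$$\mathcal D\le2\|u\|_J\|\varepsilon\|_J\le C\sqrt{U\Omega}.\tag{S15}$$

It remains to bound $U$ in terms of $\mathcal D$. Let $u_*$ be the average of $u$ over good branches. Restrict $\mathcal D$ to roots with exactly three branches, of which $k$ and $l$ are good and $j$ has $|A_j|\le1$. Jensen's inequality in branch $k$ gives
$$[\mathbf 1_\infty|u-u_*|^2]_0\le C\mathcal D.\tag{S16}$$

Next, consider a root whose only branch is good. This event has probability at least $c$, and on it $g$ lies in a compact subset of $\mathbb H$. Thus $|g^2/|g|^2-1|\ge c$, while (S12) gives $u=(g^2/|g|^2)u_1+O(\eta)$. It follows that
$$c|u_*|\le|u-u_*|+|u_1-u_*|+C\eta.$$
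Square this and integrate over the event, using (S16) in both forms of (S13). We obtain $|u_*|^2\le C\mathcal D+C\eta^2$. Hence $U\le C\mathcal D+C\eta^2$, and (S15) gives $U\le C\Omega$. $\square$

### S5.4 From the derivative to the number variance

Let $G$ be the resolvent of the joined tree, with root values $G_1$ and $G_2$. If both trees are infinite, then $-\mathcal L'=w^2(G_2g'+G_1h')$. If only $\mathsf T$ is infinite and $\mathsf T'=\mathsf S$, then $\mathcal L$ is a logarithm of $\det(H_{\mathsf S}-w^2gP-z)$, so
$$-\mathcal L'=w^2G_2g'+\sum_{x\in\mathsf S}G_{xx}.$$
For the last sum, use Mecke's formula, (S2) and (S10) when $|\mathsf S|\le C\log(1/\eta)$. For larger $\mathsf S$, use $\eta|G_{xx}|\le1$ and Fact 2. Its contribution to $\eta^2\mathbb E|\mathcal L'|^2$ is at most $C\Omega$. By symmetry and Mecke's formula, the other terms contribute at most a multiple of
$$B=\mathbb E\sum_{j\text{ infinite}}|g|^2y_j^2|u_j|^2.$$

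We split this sum into three parts.

- If $j$ does not dominate, then $|g|^2y_j\le\Gamma_j$ with $z'=z$. By Lemma 11, these terms contribute at most $CU$, even with an extra factor $\Xi$.
- If $j$ dominates, then $|g|^2y_j^2\le4(\operatorname{Im}g_j)^2/|g_j|^2$. Domination requires $w_j^2|g_j|>A_*$, which has conditional probability at most $C|g_j|^2$. So the dominating branches with $|g_j|\le1$ contribute at most $CU$.
- The dominating branches with $|g_j|>1$ contribute at most $C\,\mathbb E[\mathbf 1_\infty|u|^2(\operatorname{Im}g)^2/|g|^2;\ |g|>1]$. By (S12), the integrand is at most
$$\Xi\,|g|^2\Big(y_0^2+\sum_{j\text{ infinite}}y_j^2|u_j|^2\Big).$$
No branch dominates when $|g|>1$. Lemma 12 and the first case therefore bound this part by $C\Omega+CU$.

By Proposition 13, we conclude that $\eta^2\mathbb E|\mathcal L'(z)|^2\le C\Omega$.

Integrate $\mathcal L'$ along the path $E_1\to E_1+is\to E_2+is\to E_2$. Minkowski's inequality and Fatou's lemma give $\|\xi\|_2\le Cs^{(1+a)/2}\log(1/s)$. Proposition 7 now yields
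$$V\le Cs^{1+a}\log^2(1/s)\qquad(0<a<\beta).\tag{S17}$$

## S6. Lower bound on the number variance

For a finite weighted tree $\mathsf S$ and an attaching weight $w$, let $\hat\xi$ be the conditional mean of $\xi$ given $w$, given $\mathsf T'=\mathsf S$, and given that $\mathsf T$ is infinite. The *shape* of a tree means the tree without its weights. We claim that, for every fixed $m$,
$$V\ge p(1-q)\,\mathbb E\big[\operatorname{Var}(\hat\xi\mid\text{shape of }\mathsf T');\ |\mathsf T'|=m\big].\tag{S18}$$

To prove this, condition on the unweighted graph. Consider the trees with $m$ vertices that hang by one edge from a connected set of more than $\sqrt N$ vertices. For large $N$, their sets of weights, including the attaching weights, are disjoint. The centred conditional expectations of $f_N$ given these sets are projections onto mutually orthogonal subspaces. The sum of their variances is therefore at most the conditional variance of $f_N$.

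Once such a tree is detached, $f_N$ no longer depends on its weights. In each term we may thus replace $f_N$ by the increment $\Delta_N$ of the attaching edge. By convexity, averaging this increment over the graph outside the tree can only reduce the mean variance. Summing over the possible attaching edges and using (∗∗) gives (S18).

To evaluate $\hat\xi$, let $\xi_\gamma$ be obtained from $\xi$ by replacing both $w^2g(E_1)$ and $w^2g(E_2)$ by $\gamma=w^2g(E)$. For real $h$, the function $\arg(1-\gamma h)$ is bounded and has gradient at most $1/\operatorname{Im}\gamma$. Hence
$$|\xi-\xi_\gamma|\le C\sum_{j=1,2}\min\Big(1,\frac{|g(E_j)-g(E)|}{\operatorname{Im}g(E)}\Big).$$
The right side does not involve $\mathsf S$ or $w$. By Proposition 6(a), its mean on infinite trees tends to zero with $s$. Moreover,
$$\xi_\gamma=\lim_{\eta\downarrow0}\frac1\pi\int_I\operatorname{Im}\operatorname{tr}(H_{\mathsf S}-\gamma P-\lambda-i\eta)^{-1}d\lambda\ \ge\ \frac1\pi\int_I\tau(\lambda,\gamma)\,d\lambda\ \ge0.\tag{S19}$$

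Fix $a\in(\beta,1/2)$ and take $t=s^{-1}\log^2(1/s)$. Consider any shape with $m\le C\log t$ vertices. Apply Lemma 4 at each of its vertices, including $w$ among the weights at the root. This gives $\mathbb E[\xi_\gamma\mid\text{shape}]\le Cms$. Thus
$$\mathbb E\big[|\hat\xi|\mid\text{shape}\big]\to0\quad(s\to0),\tag{S20}$$
uniformly over these shapes.

Now let $\mathsf S$ be a $t$-trap, and let $z_k$ be the eigenvalues of $H_{\mathsf S}-iP$. Then
$$\tau(\lambda,i)=\sum_k\frac{|\operatorname{Im}z_k|}{|z_k-\lambda|^2}.$$
Since $\tau(E,i)\ge t$, some non-real $z_k$ satisfies $|z_k-E|\le|\mathsf S|/t\le s/8$. Its term alone gives $\frac1\pi\int_I\tau(\lambda,i)\,d\lambda\ge1/2$. By (S7) and (S19), $\xi_\gamma\ge1/(2Q(\gamma))$. So there is $c_1>0$ such that, for small $s$, we have $\hat\xi\ge c_1$ for every $t$-trap with $w\in[1,2]$.

By (S20), for each of the shapes considered, $\hat\xi\le c_1/2$ with probability at least $1/2$. Comparing two independent choices of the weights gives
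$$\operatorname{Var}(\hat\xi\mid\text{shape})\ge c\,\mathbb P(t\text{-trap}\mid\text{shape}).$$
Insert this in (S18), choose the most likely size $m$ of a $t$-trap, and apply Lemma 9. The result is
$$V\ge c\,t^{-1-a}/\log^2t=s^{1+a+o(1)}\qquad(\beta<a<1/2).\tag{S21}$$

Letting $a\to\beta$ in (S17) and (S21) gives $V=s^{1+\beta+o(1)}$. With Proposition 7, this proves the first half of Theorem 1.

## S7. Power-law tail of the local density of states

By (S10) and Fatou's lemma, $\mathbb E\rho(E)^{1+a}<\infty$ for every $a<\beta$. Markov's inequality gives the upper bound on the tail.

For the lower bound, fix $a\in(\beta,1/2)$. Consider a root with exactly two branches: one is good at $E$, and the other is a $t$-trap $\mathsf S$ attached with $w\in[1,2]$. By Lemma 9, this event has probability at least $ct^{-1-a}/\log t$.

On this event, the resolvent at $E$ restricted to $\mathsf S$ is $(H_{\mathsf S}-\gamma P-E)^{-1}$, where $\gamma=-w^2/(E+A_{\rm good})$ lies in a compact subset of $\mathbb H$. By (S7), some $x\in\mathsf S$ has $\operatorname{Im}G_{xx}(E)\ge ct/\log t$. Applying (S2) to the indicator of this inequality gives
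$$\mathbb P\big(\operatorname{Im}g(E)\ge ct/\log t\big)\ge ct^{-1-a}/\log^2t.$$
Letting $a\downarrow\beta$ completes the proof of Theorem 1. Equation (7) follows by integrating the tail. $\square$

## S8. Large mean degree and finite clusters

### S8.1 The extended phase at large degree

Let $m_{\rm sc}(z)\in\mathbb H$ solve $m^2+zm+1=0$. Choose $c_2>0$, independent of $p$, so that $\operatorname{Im}m_{\rm sc}\ge3c_2$ for $|\operatorname{Re}z|\le2-\delta$ and $0<\eta\le1$. We claim that for large $p$, uniformly in this region,
$$\eta=1\ \text{ or }\ \mathbb P(\operatorname{Im}g>c_2)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(|g-m_{\rm sc}|<c_2)>\tfrac34.\tag{S22}$$

Under either hypothesis, $\operatorname{Im}(z+\Sigma)\ge c_2/4$ except with probability $e^{-c'p}$, by a Chernoff bound for a Poisson sum of squared weights. Off this exceptional event, $|g|\le4/c_2$. Hence no child has $|g_j|>4/c_2$, except with probability $pe^{-c'p}$.

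The sum of $A_j$ over children with $|g_j|\le4/c_2$ has mean $\mu=\mathbb E[g;\ |g|\le4/c_2]$ and variance $O(1/p)$. So $g=-1/(z+\mu)+o(1)$ in probability, and therefore $\mu=-1/(z+\mu)+o(1)$. Since $\operatorname{Im}\mu\ge0$, this forces $\mu=m_{\rm sc}+o(1)$, which proves (S22).

The law of $g$ is continuous in $\eta$. By (S22), the set of $\eta\in(0,1]$ where its conclusion holds is both open and closed, and it contains $1$. It is thus all of $(0,1]$. This proves the first assertion of Theorem 2.

### S8.2 The exponent at large degree

Fix $x>0$ and take $\frac12-a=xp^{3/2}e^{-p}$. Put $\omega_\pm=\mathbb E|w|^{\pm2a}$ and $\alpha=\mathbb E|E+b|^{2a}$. As $p\to\infty$, we have $p_*\sim pe^{-p}$, $\omega_+\to0$ and
$$p_*\omega_-=p_*\,\frac{(p/2)^a\,\Gamma(\frac12-a)}{\sqrt\pi}\longrightarrow\frac1{x\sqrt{2\pi}}.$$
Lemma 4 gives $\mathbb E|b|^{2a}\le Cp_*/(1-2a)\to0$, with $C$ independent of $p$. So $\alpha\to|E|$.

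Let $k_n=\mathbb E|(M_n)_{22}|^{2a}$, with $k_0=1$ and $k_{-1}=0$. By (4), the corresponding moments of the other entries are constant multiples of $k_{n-1}$ or $k_{n-2}$. Hence $k_n$ grows at the rate $\Lambda(a)$. Subadditivity of $|\cdot|^{2a}$ gives
$$|k_n-\alpha\omega_-k_{n-1}|\le\omega_+\omega_-k_{n-2}.$$
For large $p$, induction shows that $|k_n/k_{n-1}-\alpha\omega_-|\le2\omega_+/\alpha$. Therefore $p_*\Lambda(a)\to|E|/(x\sqrt{2\pi})$. Taking $x$ on either side of $|E|/\sqrt{2\pi}$ proves (8). $\square$

### S8.3 Proof of Corollary 3

Write $\mathcal I^{\rm f}=\mathcal I_N-\mathcal I_N^{\mathcal G}=\sum_{\mathsf C}\mathcal N(\mathsf C)$, where $\mathsf C$ runs over components with at most $\sqrt N$ vertices. The expected sum of $\mathcal N(\mathsf C)\mathcal N(\mathsf C')$ over distinct components of sizes $k$ and $l$ is the product of the separate expected sums, multiplied by
$$\binom{N-k}{l}\binom Nl^{-1}(1-p/N)^{-kl}=1+O(kl/N).$$
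By (S4) and Fact 2, it follows that $\operatorname{Var}\mathcal I^{\rm f}=\mathbb E\mathcal I^{\rm f}+O(Ns^2)$.

Isolated edges and (S4) show that $\mathbb E\mathcal I^{\rm f}\asymp Ns$, and Proposition 7 gives $\mathbb E\mathcal I_N^{\mathcal G}\asymp Ns$. So $\varphi_N$ is bounded away from $0$ and $1$. Finally, (S17) gives $\operatorname{Var}\mathcal I_N^{\mathcal G}\le CNs^{1+a}$ for large $N$. By Cauchy–Schwarz, the covariance of the two counts is $O(Ns^{1+a/2})$. Dividing by $\mathbb E\mathcal I_N$ proves the corollary. $\square$
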